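\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bF}{\overline{F}}
\newcommand{\lc}{\leq_{\rm c}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mean}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Connectivity and the convex transform order between exponential networks and parallel systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Parallel systems with heterogeneous exponential components are seldom comparable with one another in the convex transform order. We show that each of them is comparable with every sufficiently well connected network. Consider a network with edge connectivity $\kappa$ whose edges have independent and identically distributed exponential lifetimes, and which works as long as it is connected. If $m\geq2$ and $\kappa\geq18m$, it ages faster than every parallel system of $m$ independent exponential components, whatever their hazard rates and whatever the size of the network. If $\kappa<m$ and the network is neither a series nor a parallel system, the two lifetimes are not comparable. The intermediate range is left open. The results hold for all coherent systems whose minimal path sets are the bases of a matroid. We deduce asymptotically sharp bounds for the skewness and the coefficient of variation of these systems. For independent Weibull components with a common shape, we also characterize the coherent systems all of whose minors have a concave Weibull plot.

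\medskip
\noindent\textbf{Keywords:} convex transform order; parallel system; network reliability; matroid.

\noindent\textbf{MSC:} 60E15, 60K10, 05B35.
\end{abstract}

\section{Introduction}
The convex transform order of van Zwet~\cite{VZ} gives a scale free meaning to the statement that one system ages faster than another. It implies inequalities between coefficients of variation and between coefficients of skewness, and it is correspondingly hard to establish. The classical results take a single exponential component as the reference. Esary and Proschan~\cite{EP} showed that a $k$-out-of-$n$ system with identical independent exponential components ages faster than one component. For arbitrary coherent systems with independent exponential components, Birnbaum et al.~\cite{BEM} obtained the same conclusion in the weaker star transform order.

Exponential parallel systems provide a finer scale of reference. Arab et al.~\cite{AHO18} proved that the homogeneous ones age faster as components are added. Kochar and Xu~\cite{KX} proved that a homogeneous parallel system ages faster than any heterogeneous one of the same size. Yu~\cite{Yu} established the star transform version of this result for $k$-out-of-$n$ systems, and Weibull components were considered by Wu et al.~\cite{WWL}. On the other hand, a conjecture in \cite{KX} on two heterogeneous systems was disproved by Arab et al.~\cite{AHO19}. The same authors~\cite{AHO} then found a general obstruction in the tails. It shows that two exponential parallel systems, each with a unique smallest hazard rate, are not comparable unless their lifetimes agree in law up to scale, and it applies to more elaborate structures as well. These results leave open whether any large class of systems can be placed on the scale of parallel systems, and which feature of a system would determine its place.

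We answer this question for networks that work as long as they are connected and, more generally, for systems whose minimal path sets are the bases of a matroid. With identical independent exponential components, the relevant feature is the size $\kappa$ of the smallest cut set. For $m\geq2$, the system ages faster than every exponential parallel system with $m$ components if $m\leq\kappa/18$ (Theorem~\ref{thm:main}). Unless it is itself a series or a parallel system, it is comparable with none of them if $m>\kappa$ (Theorem~\ref{thm:non}). This locates the transition from comparability to non-comparability up to an absolute constant, independently of the number of components. We do not decide the range $\kappa/18<m\leq\kappa$. The assumption on the path sets cannot be dropped (Example~\ref{ex:two}).

The closest earlier results on connectivity are sharp threshold theorems. Margulis~\cite{Mar} showed that a highly connected network becomes disconnected within a narrow range of edge failure probabilities. This was made more precise by Talagrand~\cite{Tal} and, for linear codes, by Tillich and Z\'emor~\cite{TZ}. These theorems bound the first derivative of the reliability function, whereas the convex transform order concerns the second. We control the whole Hessian matrix, by induction over contractions as in the theory of log-concave polynomials of Anari et al.~\cite{ALOV} and Br\"and\'en and Huh~\cite{BH}. The induction step is a maximum principle, in the spirit of Hamilton~\cite{Ham} and of Borell's proof~\cite{Bor} of the Ehrhard inequality. An inequality of Margulis type is what makes this step work.

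Section~2 fixes the notation and quotes the results we use. Non-comparability is treated in Section~3. Section~4 contains the first order estimates, and Section~5 the proof of the comparison. Section~6 gives applications to components with increasing failure rate and to Weibull components.

\section{Preliminaries}
All random variables compared below have a continuous distribution supported by an interval. We write $F_X$ for the distribution function of $X$, and $\bF_X=1-F_X$.

\begin{definition}
We write $X\lc Y$, and say that $X$ ages faster than $Y$, if $C=F_Y^{-1}\circ F_X$ is convex on the support of $X$. For nonnegative variables, we write $X\leq_\ast Y$ if $C(t)/t$ is increasing.
\end{definition}
Both relations are transitive and invariant under changes of scale; see Shaked and Shanthikumar~\cite{SS}. Throughout, $m\geq2$ is an integer, $Y_{m:m}=\max(Y_1,\ldots,Y_m)$, and $Z_1,Z_2,\ldots$ are independent standard exponential variables.

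\begin{theorem}[Kochar and Xu~\cite{KX}]
\label{thm:KX}
If $Y_1,\ldots,Y_m$ are independent exponential variables with arbitrary hazard rates, then $Z_{m:m}\lc Y_{m:m}$.
\end{theorem}

\begin{theorem}[Arab et al.~\cite{AHO}]
\label{thm:AHO}
Let $C$ be increasing on $[0,\infty)$, with $C(0)=0$ and $C(t)-(bt+c)\to0$ as $t\to+\infty$. If $c>0$, then $C$ is not convex. If $c=0$ and $C$ is not linear, then $C$ is neither convex nor concave.
\end{theorem}

A coherent system is a monotone structure on a finite nonempty set $E$ of components, all of them relevant. A path set is a set of components whose functioning guarantees that the system works. A cut set is a set whose failure guarantees that the system is down. We refer to Oxley~\cite{Ox} for matroids.

\begin{definition}
A coherent system is matroidal if its minimal path sets are the bases of a matroid on $E$. Their common size $d$ is the rank of the system.
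\end{definition}
The matroid has no loops, since all components are relevant, and the minimal cut sets are the complements of its hyperplanes. Parallel systems are the case $d=1$, and series systems the case $d=|E|$.

\begin{example}
The following systems are matroidal.
\begin{enumerate}
\item All $k$-out-of-$n$ systems.
\item A connected loopless multigraph, whose components are the edges, and which works while the surviving edges connect all the vertices. The smallest size of a cut set is the edge connectivity.
\item Data stored with a linear code without zero coordinates, one coordinate per device, the system working while the data can be recovered. The smallest size of a cut set is the minimum distance of the code.
\end{enumerate}
\end{example}

It will be useful to allow generalized exponential components. Unless stated otherwise, $T$ is the lifetime of a matroidal system with independent component lifetimes $X_e$ satisfying
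\begin{equation}
\label{eq:model}
\Prob(X_e\leq t)=(1-e^{-t})^{w_e},\qquad w_e\geq1,\quad e\in E.
\end{equation}
For $u\in\mathbb{R}^E$ and $A\subset E$, put $u(A)=\sum_{e\in A}u_e$. The \emph{connectivity} of the system is
$$
\kappa=\min\{w(A):A\mbox{ is a cut set}\}.
$$
For exponential components every $w_e$ equals 1, and $\kappa$ is the smallest size of a cut set.

For $x\in(0,\infty)^E$, let $R(x)$ be the probability that the system works when the components fail independently with probabilities $e^{-x_e}$. Define
$$
U=\log\left(1-(1-R)^{1/m}\right).
$$
The variables $t,s,p,q$ will be linked by $p=e^{-t}$ and $q=1-p=e^{-s}$. Then $\bF_T(t)=R(sw)$ and
\begin{equation}
\label{eq:transform}
F_{Z_{m:m}}^{-1}(F_T(t))=-U(sw).
\end{equation}

We write $\partial_e$ for the derivative with respect to $x_e$, and $\partial_u=\sum_eu_e\partial_e$. Let $R^e$ be the reliability when component $e$ never fails. Conditioning on the state of $e$ gives
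\begin{equation}
\label{eq:pivot}
\partial_eR=R^e-R>0,\qquad R\geq(1-e^{-x_e})R^e.
\end{equation}
Let $[e]$ be the parallel class of $e$ in the matroid, consisting of $e$ and the components that share no basis with $e$. If $d\geq2$, then $R^e$ is the reliability function of a matroidal system of rank $d-1$ on $E\setminus[e]$, called the \emph{contraction} by $e$. Its cut sets are cut sets of the original system, so its connectivity is at least $\kappa$.

The function $R$ depends only on the sums $x([e])$, and so does the polynomial
$$
B(x)=\sum_{A\ {\rm basis}}\ \prod_{e\in A}x_e .
$$
We therefore regard directions $u$ as elements of the quotient $V$ of $\mathbb{R}^E$ by the subspace $\{u:u([e])=0\mbox{ for all }e\}$.

\begin{theorem}[Murai et al.~\cite{MNY}]
\label{thm:MNY}
If $d\geq2$ and $x\in(0,\infty)^E$, the quadratic form $u\mapsto\partial_u^2B(x)$ has signature $(+,-,\ldots,-)$ on $V$.
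\end{theorem}
The result is stated in \cite{MNY} for simple matroids. The form above follows because $B$ is the basis polynomial of the simplification, evaluated at the sums $x([e])$.

\section{Non-comparability under low connectivity}
We begin with an expansion of the right tail, which is also needed in Section~5.

\begin{lemma}
\label{lem:tail}
Assume that $d\geq2$, and that $|E|>d$ or some $w_e>1$. There is $c>0$ such that, as $p\to0$,
$$
U(sw)=\log\frac{B(w)}{m}+d\log p-cp+O(p^2).
$$
\end{lemma}
\begin{proof}
Component $e$ works with probability $p_e=1-(1-p)^{w_e}=w_ep\left(1-\frac{w_e-1}{2}p+O(p^2)\right)$. Expanding $R$ as a polynomial in the $p_e$ gives
$$
R(sw)=\sum_{A\ {\rm basis}}\ \prod_{e\in A}p_e-\sum_{\substack{A\ {\rm path\ set}\\|A|=d+1}}(\nu(A)-1)\prod_{e\in A}p_e+O(p^{d+2}),
$$
where $\nu(A)$ is the number of bases contained in $A$. This is the size of the unique circuit in $A$, so $\nu(A)\geq2$. Under either assumption, $R(sw)=B(w)p^d(1-cp+O(p^2))$ with $c>0$. Finally, $U=\log(R/m)+O(R)$ and $R(sw)=O(p^2)$.
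\end{proof}

\begin{theorem}
\label{thm:non}
Let $T$ be the lifetime of a matroidal system with components as in (\ref{eq:model}), which is neither a series nor a parallel system. Let $Y_1,\ldots,Y_m$ be independent exponential variables with arbitrary hazard rates. Then $Y_{m:m}\lc T$ never holds. If $m>\kappa$, then $T$ and $Y_{m:m}$ are not comparable in the convex transform order.
\end{theorem}
\begin{proof}
If $Y_{m:m}\lc T$, then $Z_{m:m}\lc T$ by Theorem~\ref{thm:KX}, so the function (\ref{eq:transform}) is concave. By Lemma~\ref{lem:tail}, it equals $dt-\log(B(w)/m)+ce^{-t}+O(e^{-2t})$. It thus approaches its asymptote from above, which a concave function cannot do.

As $t\to0$, inclusion--exclusion over the minimal cut sets gives $F_T(t)\sim c_1t^\kappa$, while $F_{Y_{m:m}}(t)\sim c_2t^m$, with $c_1,c_2>0$. Hence
\begin{equation}
\label{eq:origin}
C(t)=F_{Y_{m:m}}^{-1}(F_T(t))\sim(c_1/c_2)^{1/m}\,t^{\kappa/m}.
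\end{equation}
If $m>\kappa$, then $C(0)=0$ and $C(t)/t\to+\infty$ as $t\to0$, so $C$ is not convex.
\end{proof}

For systems that are not matroidal, high connectivity does not force faster ageing.
\begin{example}
\label{ex:two}
Join two terminals by $\kappa\geq2$ disjoint paths, one with a single edge and the others with two edges each. Let the edges have independent standard exponential lifetimes, and let $S$ be the time at which the terminals are separated. Every cut set has at least $\kappa$ edges. However, $\bF_S(t)\sim e^{-t}$, so $F_{Z_{m:m}}^{-1}(F_S(t))=t+\log m+o(1)$ as $t\to+\infty$. By Theorem~\ref{thm:AHO}, the relation $S\lc Z_{m:m}$ fails for all $m\geq2$ and all $\kappa$.
\end{example}

\section{Critical components}
Call a failed component \emph{critical} if the system is down and repairing this component alone would make it work. The next inequality is proved by induction on the number of components, as are those of Margulis~\cite{Mar}, Talagrand~\cite{Tal} and Bobkov~\cite{Bob}. It is important for us that its constants do not depend on the failure probabilities.

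\begin{lemma}
\label{lem:iso}
Consider any monotone structure, possibly constant, with independent components. Let $F$ be the probability that it is down, and $N$ the number of critical components. Then
$$
\Mean N+18m\,\Prob(N>0)\geq I(F):=9mF\left(1-F^{1/m}\right).
$$
\end{lemma}
\begin{proof}
Denote the left-hand side by $\Gamma$. With no components, $F\in\{0,1\}$ and $I(F)=0$. Otherwise, fix a component and let $\pi$ be its failure probability. Use the index 0 for the structure in which it works, and the index 1 for the structure in which it has failed. Put $\delta=F_1-F_0\geq0$, so that $F=F_0+\pi\delta$. Given that the component has failed, it is critical with probability $\delta$. Therefore
$$
\Gamma\geq(1-\pi)\Gamma_0+\pi\bigl(\delta+\max(\Gamma_1,18m\delta)\bigr).
$$
As $I$ is concave, $I(F)\leq(1-\pi)I(F_0)+\pi\bigl(I(F_0)+\delta I'(F_0)\bigr)$. By induction, it is enough to prove
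\begin{equation}
\label{eq:two}
I(F_0)+\delta I'(F_0)\leq\delta+\max(I(F_1),18m\delta).
\end{equation}
We may assume $F_1>0$. Write $F_1=a^m$, $\delta=zF_1$ and $z_0=(1-a)/2$. Subtracting $I(F_1)$ and dividing by $F_1$ turns (\ref{eq:two}) into
\begin{equation}
\label{eq:beta}
9a\beta(z)\leq z+18m(z-z_0)_+,\qquad\mbox{where }\beta(z)=m-(m+z)(1-z)^{1/m}.
\end{equation}
With $\mu=1/m$, the derivative $\beta'(z)=(1+\mu)z(1-z)^{\mu-1}$ is increasing. The left-hand side of (\ref{eq:beta}) is thus convex, and we only need to check $z=0$, $z=1$ and $z=z_0$. The first two cases are immediate.

For $z\leq\frac12$ and $\mu\leq\frac12$,
$$
(1+\mu)(1-z)^\mu\leq(1+\mu)(1-\mu z)\leq\tfrac32\left(1-\tfrac z2\right)\leq\tfrac32(1-z^2).
$$
Hence $\beta'(z)\leq\frac32z(1+z)$ and $\beta(z)\leq\frac34z^2+\frac12z^3$ on $[0,\frac12]$. We have $a=1-2z_0$, and $z_0^3\geq\frac3{16}z_0-\frac1{32}$ by taking the tangent at $\frac14$. Consequently
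$$
a\beta(z_0)\leq z_0\left(\tfrac34z_0-z_0^2-z_0^3\right)\leq z_0\left(\tfrac9{16}z_0-z_0^2+\tfrac1{32}\right)\leq\tfrac{113}{1024}\,z_0\leq\tfrac19z_0,
$$
which is (\ref{eq:beta}) at $z_0$.
\end{proof}

In a matroidal system, critical components come in whole cut sets. This is the observation on which \cite{Mar} and \cite{TZ} are based.
\begin{corollary}
\label{cor:first}
Consider a matroidal system with $\kappa\geq18m$. At every point of $(0,\infty)^E$, writing $1-R=a^m$, we have
$$
\partial_wR\geq\tfrac92\,m(1-a)a^m\qquad\mbox{and}\qquad\partial_eR\leq\frac{\partial_wR}{18m}\quad\mbox{for all }e\in E.
$$
\end{corollary}
\begin{proof}
Let $A$ be the random set of critical components, so that $N=|A|$. By (\ref{eq:pivot}), $\partial_eR=\Prob(e\in A)\leq\Prob(N>0)$, and $\partial_wR=\Mean\,w(A)\geq\Mean N$. If $N>0$, the working components span a hyperplane and $A$ is its complement, so $w(A)\geq\kappa$. Thus $\partial_wR\geq18m\,\Prob(N>0)$. This proves the second inequality. It also gives $2\partial_wR\geq\Mean N+18m\,\Prob(N>0)$, and the first inequality follows from Lemma~\ref{lem:iso}.
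\end{proof}

\section{Comparability under high connectivity}
For $v_1<v_2<0$, put $a=1-e^{v_1}$ and $b=1-e^{v_2}$, so that $0<b<a<1$, and define
$$
\phi(v_1,v_2)=\log\frac{a^m-b^m}{m(1-a)a^{m-1}}.
$$
Its partial derivatives are denoted by $\phi_1$ and $\phi_2$; note that $\phi_2>0$. If $d\geq2$ and $U^e$ is the function $U$ of the contraction by $e$, the identity in (\ref{eq:pivot}) becomes
\begin{equation}
\label{eq:rec}
\log\partial_eU=\phi(U,U^e).
\end{equation}
We need two elementary lemmas on the curvature of $\phi$. They use the quantities
$$
\rho=\frac{1-a}{1-b},\qquad\sigma=\frac{mb^m}{a^m-b^m},\qquad\theta=b-\sigma(a-b),\qquad K=\frac{(m-1)(a-b)-(1-\rho)\theta}{b-\theta}.
$$

\begin{lemma}
\label{lem:phi}
Let dots denote derivatives in a fixed direction $(\xi_1,\xi_2)$ of the $(v_1,v_2)$-plane, and put $y=\xi_1/a$. Then
$$
-\ddot\phi=\rho\,\dot\phi^2+K(y+\dot\phi)^2-\rho\theta y^2.
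$$
\end{lemma}
\begin{proof}
Let $\gamma_1=-\dot a/a=(1-a)y$ and $\gamma_2=-\dot b/b$. Then $\dot\gamma_1=\gamma_1^2/(1-a)$ and $\dot\gamma_2=\gamma_2^2/(1-b)$. With $\delta=\log(a/b)$, we have $\phi=\log(1-e^{-m\delta})+\log a-v_1-\log m$. The first two derivatives of $\log(1-e^{-m\delta})$ with respect to $\delta$ are $\sigma$ and $-\sigma(\sigma+m)$. Setting $z=\sigma(\gamma_2-\gamma_1)$, we obtain $\dot\phi=z-y$ and
\begin{align*}
-\ddot\phi&=\left(1+\frac m\sigma\right)z^2-\frac{\sigma\gamma_2^2}{1-b}+\frac{(\sigma+1)\gamma_1^2}{1-a}\\
&=\left(1+\frac m\sigma-\frac1{\sigma(1-b)}\right)z^2-2\rho yz+(1-a)\bigl(1+\sigma(1-\rho)\bigr)y^2,
\end{align*}
where we substituted $\gamma_2=(1-a)y+z/\sigma$. Now $1-\rho=\frac{a-b}{1-b}$ and $\sigma=\frac{b-\theta}{a-b}$. Hence the coefficient of $z^2$ is $\rho+K$ and that of $y^2$ is $\rho(1-\theta)$.
\end{proof}

\begin{lemma}
\label{lem:key}
Let $0<b<a<1$, $0<p<1$ and $\eta$ satisfy
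\begin{equation}
\label{eq:hyp}
p(1-b^m)\leq1-a^m,\qquad\eta\geq\tfrac92p,\qquad1-\left(\frac ba\right)^m\leq\frac{\eta(1-a)}{18p}.
\end{equation}
Then $M:=\rho+K(\eta-1)^2-\rho\theta\eta^2\geq p$.
\end{lemma}
\begin{proof}
Put $r=a/b>1$, and let all sums run over $0\leq i\leq m-1$. We have $b-\theta=bm/\sum r^i$, so $0<\theta<b$. By convexity, $r^i-1\leq\frac im(r^m-1)$, whence
\begin{equation}
\label{eq:theta}
\theta=b\,\frac{\sum(r^i-1)}{\sum r^i}\leq b\,\frac{m-1}2\,\frac{r^m-1}{\sum r^i}=\frac{m-1}2(a-b).
\end{equation}
Let $\tau=\theta/(b-\theta)$. Then $\tau>\theta$, and (\ref{eq:theta}) gives $K\geq(1+\rho)\tau$. Thus
\begin{equation}
\label{eq:M}
M\geq\rho D+\tau(\eta-1)^2,\qquad\mbox{where }D=1+\tau(\eta-1)^2-\theta\eta^2.
\end{equation}
Since $\frac1\theta-\frac1\tau-\frac1b=(1-b)\left(\frac1\theta-\frac1b\right)>0$, the Cauchy--Schwarz inequality gives $\theta\eta^2\leq b+\tau(\eta-1)^2$. So $D\geq1-b>0$. We distinguish three cases.
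\begin{enumerate}
\item
$1-a\geq p$. Then $M\geq\rho D\geq\rho(1-b)=1-a\geq p$.

\item
$\eta\geq3$. The sequence $b^i$ decreases and $r^i$ increases. By the first assumption and Chebyshev's sum inequality,
$$
p\leq\frac{1-a^m}{1-b^m}=\rho\,\frac{\sum b^ir^i}{\sum b^i}\leq\frac\rho m\sum r^i=\rho(1+\tau).
$$
Also $D\geq1+\tau-2\tau\eta$, because $\theta<\tau$. As $D>0$, it follows from (\ref{eq:M}) that
$$
M\geq\frac{pD}{1+\tau}+\tau(\eta-1)^2\geq p+\tau\left((\eta-1)^2-2p\eta\right).
$$
Finally, $(\eta-1)^2\geq\frac49\eta^2\geq2p\eta$ by the second assumption.

\item
$1-a<p$ and $\eta<3$. The second assumption gives $p<\frac23$. The third gives $1-r^{-m}\leq\frac{1-a}{6p}<\frac16$, and so
$$
m(a-b)\leq m(r-1)\leq r^m-1\leq\frac{1-a}{5p}<\frac15.
$$
Together with (\ref{eq:theta}), this yields
$$
\frac p\rho+2\theta\leq p+\frac{p(a-b)}{1-a}+(m-1)(a-b)\leq\frac23+\frac1{5m}+\frac{m-1}{5m}<1.
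$$
Now $K\geq(1+\rho)\tau\geq2\rho\theta$ and $2(\eta-1)^2-\eta^2=(\eta-2)^2-2$. Hence $M\geq\rho(1-2\theta)>p$. \qedhere
\end{enumerate}
\end{proof}

For $s>0$, define a quadratic form on $V$ by
$$
Q_s(u)=\partial_u^2U+\frac{(\partial_uU)^2}{p\,\partial_wU},
$$
where $p=1-e^{-s}$ and all derivatives are evaluated at $sw$. Put $v(s)=U(sw)$. Since $ds/dt=-p/q$,
\begin{equation}
\label{eq:radial}
Q_s(w)=v''(s)+\frac{v'(s)}p=\frac{q^2}{p^2}\,\frac{d^2}{dt^2}U(sw).
\end{equation}
In view of (\ref{eq:transform}), we only need the sign of $Q_s(w)$. The induction, however, requires all directions at once.

\begin{proposition}
\label{prop:Q}
For a matroidal system with $\kappa\geq18m$, the form $Q_s$ is negative definite on $V$ for every $s>0$.
\end{proposition}
\begin{proof}
We use induction on the rank. If $d=1$, then $V$ has dimension one, $\kappa=w(E)$ and $U(x)=f(x(E)/m)$, where $f(z)=\log(1-e^{-z})$. As $f''(z)=-f'(z)/(1-e^{-z})$,
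$$
Q_s(u)=\frac{u(E)^2}{m^2}\,f'\!\left(\frac{\kappa s}m\right)\left(\frac m{\kappa p}-\frac1{1-q^{\kappa/m}}\right).
$$
The last factor is negative by Bernoulli's inequality, because $\kappa>m$. Assume from now on that $d\geq2$.

\medskip
\emph{Step 1: small values of $s$.} The function $R(sx)/s^d$ is entire in $(s,x)$ and equals $B(x)$ at $s=0$. Therefore $G(s,x)=U(sx)-d\log s$ extends analytically to a neighbourhood of $(0,w)$, with $G(0,x)=\log(B(x)/m)$. With derivatives taken in $x$ at the point $(s,w)$,
$$
s^2Q_s(u)=\partial_u^2G+\frac sp\,\frac{(\partial_uG)^2}{\partial_wG}.
$$
Hence $s^2Q_s=Q^\circ+O(s)$, where $Q^\circ(u)=\partial_u^2\log B(w)+\frac1d(\partial_u\log B(w))^2$.

By Euler's identity, $w$ belongs to the kernel of $Q^\circ$. On the complementary subspace $V_0=\{u:\partial_uB(w)=0\}$, we have $Q^\circ(u)=\partial_u^2B(w)/B(w)$. This subspace is the orthogonal complement of $w$ for the Hessian of $B$ at $w$, and $\partial_w^2B(w)>0$. By Theorem~\ref{thm:MNY}, there is $c_0>0$ with $Q^\circ(u)\leq-c_0\|u\|^2$ on $V_0$, for any fixed norm.

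Lemma~\ref{lem:tail} applies because $\kappa>1$. It shows that the analytic function $v(s)-d\log p$ has derivative $-c<0$ at $s=0$. The operator $\frac{d^2}{ds^2}+\frac1p\frac d{ds}$ annihilates $\log p$, so (\ref{eq:radial}) gives $s^2Q_s(w)=-cs+O(s^2)$. Altogether, for $z\in\mathbb{R}$ and $u\in V_0$,
$$
s^2Q_s(zw+u)\leq-csz^2-c_0\|u\|^2+O\left(s^2z^2+s|z|\,\|u\|+s\|u\|^2\right).
$$
The error term is $O\bigl(\sqrt s\,(sz^2+\|u\|^2)\bigr)$, so $Q_s$ is negative definite for small $s$.

\medskip
\emph{Step 2: a first degenerate value.} Suppose that the statement fails, and let $s$ be the smallest value at which $Q_s$ is not negative definite. Then $Q_s$ is negative semidefinite, and some $u\neq0$ in $V$ satisfies
\begin{equation}
\label{eq:contact}
Q_s(u)=0,\qquad\frac d{ds}Q_s(u)\geq0.
\end{equation}
For this $s$ and this $u$, define a number and an operator with constant coefficients by
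$$
\varepsilon=\frac{\partial_uU(sw)}{p\,\partial_wU(sw)},\qquad\cL=\partial_u^2+2\varepsilon\partial_u-\varepsilon^2p\,\partial_w.
$$
From here on, all functions are evaluated at $sw$ after differentiation. We have $\cL U=Q_s(u)=0$. Let $Q_s^e$ be the form associated with the contraction by $e$. Completing the square in $\varepsilon$ and using the induction hypothesis, we get
\begin{equation}
\label{eq:ind}
\cL U^e\leq Q_s^e(u)\leq0.
\end{equation}
Since $Q_s$ is semidefinite, $u$ belongs to its kernel. This means that $\partial_u\partial_eU+\varepsilon\,\partial_eU=0$, that is,
\begin{equation}
\label{eq:null}
\partial_u\log\partial_eU=-\varepsilon\qquad\mbox{for all }e\in E.
\end{equation}
We differentiate $Q_s(u)$, using $dp/ds=q$. Then we apply the identity $\cL e^g=e^g\left(\cL g+(\partial_ug)^2\right)$ to $g=\log\partial_eU$ and use (\ref{eq:null}). The result is
\begin{equation}
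\label{eq:deriv}
\frac d{ds}Q_s(u)=\sum_{e\in E}w_e\left(\cL\,\partial_eU-\varepsilon^2q\,\partial_eU\right)=\sum_{e\in E}w_e\,\partial_eU\left(\cL\log\partial_eU+p\varepsilon^2\right).
\end{equation}

\medskip
\emph{Step 3: the sign of each term.} Fix $e$, write $1-R=a^m$ and $1-R^e=b^m$, and put
$$
\eta=\frac{p\,\partial_wU}a=\frac{p\,\partial_wR}{m(1-a)a^m}.
$$
The first condition in (\ref{eq:hyp}) follows from (\ref{eq:pivot}) and $w_e\geq1$. The other two are the inequalities of Corollary~\ref{cor:first}. By (\ref{eq:rec}) and the chain rule,
$$
\cL\log\partial_eU=\phi_1\,\cL U+\phi_2\,\cL U^e+\ddot\phi,
$$
where the dots refer to the direction $(\partial_uU,\partial_uU^e)$. For this direction, $\dot\phi=-\varepsilon$ by (\ref{eq:null}), and $y=\partial_uU/a=\varepsilon\eta$. Lemmas~\ref{lem:phi} and \ref{lem:key} give $-\ddot\phi=M\varepsilon^2\geq p\varepsilon^2$. With (\ref{eq:ind}), we conclude that
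$$
\cL\log\partial_eU+p\varepsilon^2\leq\phi_2\,Q_s^e(u)\leq0.
$$

By (\ref{eq:contact}) and (\ref{eq:deriv}), it follows that $Q_s^e(u)=0$ for every $e$. By the induction hypothesis, $u$ then has zero sum on every parallel class of the contraction by $e$. These classes partition $E\setminus[e]$, so $u([e])=u(E)$ for every $e$. The original matroid has $k\geq2$ parallel classes, and summing over them gives $u(E)=k\,u(E)$. Hence all the sums $u([e])$ vanish. This means that $u=0$ in $V$, a contradiction.
\end{proof}

Our main result follows.
\begin{theorem}
\label{thm:main}
Let $T$ be the lifetime of a matroidal system with independent components as in (\ref{eq:model}) and connectivity $\kappa$. Let $m\geq2$, and let $Y_1,\ldots,Y_m$ be independent exponential variables with arbitrary hazard rates. If $\kappa\geq18m$, then
$$
T\lc Y_{m:m}.
$$
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:Q} and (\ref{eq:radial}), $U(sw)$ is a concave function of $t$. By (\ref{eq:transform}), this means that $T\lc Z_{m:m}$. Theorem~\ref{thm:KX} completes the proof.
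\end{proof}

\begin{remark}
By (\ref{eq:origin}), the constant 18 cannot be replaced by a number smaller than 1. We do not know whether it can be replaced by 1. For a parallel system of $\kappa$ identical exponential components, the conclusion does hold for all $m\leq\kappa$, by \cite{AHO18} and Theorem~\ref{thm:KX}.
\end{remark}

\section{Applications}
Our first application concerns components with increasing failure rate, that is, with $X_e\lc Z_1$. The constant 18 does not affect the leading terms of the bounds, which are asymptotically exact. Skewness means the standardized third central moment.

\begin{corollary}
Let $T$ be the lifetime of a matroidal system whose components are independent and identically distributed with increasing failure rate, and whose smallest cut set has size $\kappa\geq36$. Put $m=\lfloor\kappa/18\rfloor$ and $h_j=\sum_{i=1}^mi^{-j}$. Then $T\lc Z_{m:m}$. The coefficient of variation of $T$ is at most $h_2^{1/2}/h_1$, and its skewness is at most $2h_3/h_2^{3/2}$. As $\kappa\to+\infty$, the suprema of these two coefficients over all such systems are, respectively,
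$$
(1+o(1))\,\frac{\pi}{\sqrt6\,\log\kappa}\qquad\mbox{and}\qquad\frac{12\sqrt6\,\zeta(3)}{\pi^3}+O(1/\kappa).
$$
\end{corollary}
\begin{proof}
The component lifetimes are the images of standard exponential variables under one increasing concave function $g$. Thus $T=g(T_0)$, where $T_0$ is the lifetime of the same system with exponential components, and $T\lc T_0\lc Z_{m:m}$. Both coefficients are monotone in the convex transform order; see \cite[Section~4.B]{SS} and \cite{VZ}. Since $Z_{m:m}$ has the law of $\sum_{i=1}^mZ_i/i$, its first three cumulants are $h_1$, $h_2$ and $2h_3$. This gives the upper bounds. The parallel system of $\kappa$ standard exponential components gives lower bounds with the same asymptotic behaviour.
\end{proof}

For Weibull components, the shape parameter decides whether the comparison survives or the obstruction of Theorem~\ref{thm:AHO} takes over.

\begin{proposition}
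Let $T$ be the lifetime of a matroidal system with independent and identically distributed Weibull components of shape $\alpha$, whose smallest cut set has size $\kappa\geq18m$, with $m\geq2$. Let $Y_1,\ldots,Y_m$ be independent Weibull variables with shape $\alpha$ and arbitrary scales. Then $T\leq_\ast Y_{m:m}$. Moreover:
\begin{enumerate}
\item If $\alpha\leq1$, then $T\lc Y_{m:m}$.
\item If $\alpha>1$, then $T$ and $Y_{m:m}$ are not comparable in the convex transform order.
\end{enumerate}
\end{proposition}
\begin{proof}
Raising all lifetimes to the power $\alpha$ makes the components exponential. Therefore $F_{Y_{m:m}}^{-1}(F_T(t))=C(t^\alpha)^{1/\alpha}$, where $C$ is increasing, $C(0)=0$, and $C$ is convex by Theorem~\ref{thm:main}. As $C(t)/t$ increases, so does $C(t^\alpha)^{1/\alpha}/t$.
\begin{enumerate}
\item
The function $C$ is a supremum of functions $(bt-c)_+$ with $b,c\geq0$. Where $(bt^\alpha-c)_+^{1/\alpha}$ is positive, its derivative is $b(b-ct^{-\alpha})^{1/\alpha-1}$, which increases if $\alpha\leq1$. So $C(t^\alpha)^{1/\alpha}$ is a supremum of convex functions.
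\item
With exponential components, both tail functions are asymptotic to constant multiples of exponentials. Hence $C(t)=bt+O(1)$ for some $b>0$, and $C(t^\alpha)^{1/\alpha}=b^{1/\alpha}t+O(t^{1-\alpha})$ as $t\to+\infty$. This function is not linear, by (\ref{eq:origin}), so Theorem~\ref{thm:AHO} applies. \qedhere
\end{enumerate}
\end{proof}

Finally, letting $m\to+\infty$ in Theorem~\ref{thm:main} yields a result for components with arbitrary scales, with no condition on connectivity. The \emph{Weibull plot} of a lifetime $S$ is the function
$$
y\longmapsto\log\left(-\log\bF_S(e^y)\right)=F_{\log Z_1}^{-1}\left(F_{\log S}(y)\right),\qquad y\in\mathbb{R}.
$$
It is a straight line when $S$ is a Weibull variable, and it is concave exactly when $\log Z_1\lc\log S$. A \emph{minor} of a system is a nonconstant structure obtained by fixing the states of some components, possibly none, and discarding the components that become irrelevant.

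\begin{theorem}
\label{thm:plot}
Consider a coherent system whose components have independent Weibull lifetimes, with a common shape and arbitrary given scales. The following are equivalent.
\begin{enumerate}
\item The minimal cut sets are the bases of a matroid.
\item The lifetime of every minor has a concave Weibull plot.
\item For the lifetime $S$ of every minor, $\log S$ and $\log Z_1$ are comparable in the convex transform order.
\end{enumerate}
\end{theorem}
\begin{proof}
Changing the common shape, or the unit of time, acts affinely on the argument of the Weibull plot. We may thus assume that the components are exponential, with hazard rates $\lambda_e\geq18$. Let $\mathcal{D}$ be the family of sets of working components for which the system is down. By matroid duality, the first condition says that $\mathcal{D}$ is the family of independent sets of a matroid.

Assume the first condition. It passes to minors, so it is enough to consider the lifetime $S$ of the system itself. Let $R$ be the reliability function of the matroidal system whose minimal path sets are the given minimal cut sets. Then $F_S(t)=R(t\lambda)$. Put $H=-\log\bF_S$, and apply Theorem~\ref{thm:main} to this matroidal system with $w=m\lambda$, for which $\kappa\geq18m$. It shows that
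$$
\log m+U(sw)=\log\left(m\left(1-e^{-H(ms)/m}\right)\right)
$$
is a concave function of $\log p$. Substitute $p=e^y/m$, for $y<\log m$, and let $m\to+\infty$. Then $ms\to e^y$, so these concave functions of $y$ converge pointwise to $\log H(e^y)$. This proves the second condition, which clearly implies the third.

Assume now that the first condition fails. By the local form of the augmentation axiom (Schrijver~\cite[Chapter~39]{Sch}), there are a set $A$ and three components $1,2,3$ outside $A$ such that $A\cup\{1\}$ and $A\cup\{2,3\}$ belong to $\mathcal{D}$, while $A\cup\{1,2\}$ and $A\cup\{1,3\}$ do not. Fix the components of $A$ as working, and those outside $A\cup\{1,2,3\}$ as failed. The resulting minor has lifetime $S=\min(X_1,\max(X_2,X_3))$. With $H=-\log\bF_S$, the function $\log H(e^y)-y$ tends to $\log\lambda_1$ as $y\to-\infty$, and to $\log(\lambda_1+\min(\lambda_2,\lambda_3))$ as $y\to+\infty$. Being bounded and nonconstant on $\mathbb{R}$, it is neither convex nor concave. So the third condition fails.
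\end{proof}

\begin{example}
The first condition of Theorem~\ref{thm:plot} holds for all parallel and $k$-out-of-$n$ systems. It also covers the time at which independently arriving edges first connect a given graph. In these cases, if the individual times are Weibull variables with a common shape and arbitrary scales, the difference between $F_S$ and any Weibull distribution function changes sign at most twice.
\end{example}

\begin{thebibliography}{99}

\bibitem{ALOV} N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids, arXiv:1811.01600.

\bibitem{AHO18} I. Arab, M. Hadjikyriakou and P.E. Oliveira, Failure rate properties of parallel systems, arXiv:1809.04009.

\bibitem{AHO19} I. Arab, M. Hadjikyriakou and P.E. Oliveira, On a conjecture about the comparability of parallel systems with respect to convex transform order, arXiv:1901.03238.

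\bibitem{AHO} I. Arab, M. Hadjikyriakou and P.E. Oliveira, Non-comparability with respect to the convex transform order with applications, arXiv:1909.03024.

\bibitem{BEM} Z.W. Birnbaum, J.D. Esary and A.W. Marshall, A stochastic characterization of wear-out for components and systems, \emph{Ann. Math. Statist.} 37 (1966), 816--825.

\bibitem{Bob} S.G. Bobkov, An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space, \emph{Ann. Probab.} 25 (1997), 206--214.

\bibitem{Bor} C. Borell, The Ehrhard inequality, \emph{C. R. Math. Acad. Sci. Paris} 337 (2003), 663--666.

\bibitem{BH} P. Br\"and\'en and J. Huh, Lorentzian polynomials, \emph{Ann. of Math.} 192 (2020), 821--891.

\bibitem{EP} J.D. Esary and F. Proschan, Relationship between system failure rate and component failure rates, \emph{Technometrics} 5 (1963), 183--189.

\bibitem{Ham} R.S. Hamilton, Three-manifolds with positive Ricci curvature, \emph{J. Differential Geom.} 17 (1982), 255--306.

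\bibitem{KX} S.C. Kochar and M. Xu, Comparisons of parallel systems according to the convex transform order, \emph{J. Appl. Probab.} 46 (2009), 342--352.

\bibitem{Mar} G.A. Margulis, Probabilistic characteristics of graphs with large connectivity, \emph{Problemy Peredachi Informatsii} 10 (1974), no.~2, 101--108.

\bibitem{MNY} S. Murai, T. Nagaoka and A. Yazawa, Strictness of the log-concavity of generating polynomials of matroids, \emph{J. Combin. Theory Ser. A} 181 (2021), 105351.

\bibitem{Ox} J. Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.

\bibitem{Sch} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.

\bibitem{SS} M. Shaked and J.G. Shanthikumar, \emph{Stochastic Orders}, Springer, 2007.

\bibitem{Tal} M. Talagrand, Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem, \emph{Geom. Funct. Anal.} 3 (1993), 295--314.

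\bibitem{TZ} J.-P. Tillich and G. Z\'emor, Discrete isoperimetric inequalities and the probability of a decoding error, \emph{Combin. Probab. Comput.} 9 (2000), 465--479.

\bibitem{WWL} J. Wu, M. Wang and X. Li, Convex transform order of the maximum of independent Weibull random variables, \emph{Statist. Probab. Lett.} 156 (2020), 108597.

\bibitem{Yu} Y. Yu, On stochastic comparisons of order statistics from heterogeneous exponential samples, arXiv:1607.06564.

\bibitem{VZ} W.R. van Zwet, \emph{Convex Transformations of Random Variables}, Mathematical Centre Tracts 7, Amsterdam, 1964.

\end{thebibliography}

\end{document}
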